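# THE COST OF ELIMINATING NEGATIVE MASS FROM A SIGNED SAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative measure on the unit cube of $R^d$ is represented by $n$ i.i.d. points that carry bounded masses of both signs. The masses are to be made nonnegative before it is known which function will be integrated. Suppose that the local mean mass $m$ is $\alpha$-Hölder, that $P\{m(X)\le t\}=O(t^\gamma)$, and that the integrand is $\beta$-Hölder. The law of the points is otherwise arbitrary. The least worst-case root mean square change in the integral is shown to be $n^{-\theta}$, up to a logarithmic factor, where
$$\theta=\min\Big\{\frac{\alpha+\beta}{d},\ \ \frac12+\frac\beta d,\ \ \frac{\beta+(1+\gamma)\alpha}{d+(2+\gamma)\alpha},\ \ \frac{1+\gamma}{2+\gamma}\Big\}.$$
One data-based rule, which needs only an upper bound for $\alpha$, attains all these rates. The change can be made $o(n^{-1/2})$ if and only if $\beta>0$, $\gamma>0$ and $\beta+\alpha\min(1,\gamma/2)>d/2$.

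**AMS Subject Classification:** 62G05, 62G07, 62C20, 65C05.

**Key words and phrases:** Negative weights, variable kernel mass, minimax rate, margin condition.

## 1. INTRODUCTION

A *signed sample* consists of independent copies $(X_1,W_1),\dots,(X_n,W_n)$ of a pair $(X,W)$, with location $X\in[0,1)^d$ and mass $W\in[-1,1]$. The local mean mass $m(x)=E\{W\mid X=x\}$ is assumed to be nonnegative. For a bounded function $\varphi$, called an *observable*, write
$$\mu\varphi=E\{W\varphi(X)\},\qquad \mu_n\varphi=\frac1n\sum_{i}W_i\varphi(X_i).\tag{1.1}$$
The measure $\mu$ is nonnegative. Its estimator $\mu_n$ is unbiased and has error $O(n^{-1/2})$ for every observable, but it contains negative mass.

Sturgeon [13] studies negative mass in kernel density estimators of order 4. In his Definition 2.6, the negative contributions at a point are shared out among the positive contributions of nearby observations. The expected result is a nonnegative kernel of variable mass, which has the bias of the signed kernel and a smaller variance. These ideal masses involve the unknown density, and the cost of making them data-based is left open there.

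The elimination step makes sense for every signed sample, and it is studied here in that generality. A signed kernel $K$ with a fixed bandwidth $h$ produces signed data if each observation is displaced by $hZ$, where $Z$ has density proportional to $|K|$, and is given the mass $\operatorname{sign}K(Z)$. Two questions arise:

(1) By how much must a data-based elimination of negative mass change $\mu_n\varphi$, if $\varphi$ is not known in advance?

(2) When can this change be made negligible in comparison with the sampling error?

The same questions are of practical concern in particle physics, where simulated events have masses of both signs and are stored for many later analyses. The positive resampler of Andersen et al. [1] absorbs negative mass within bins. The cell resampler of Andersen and Maier [2] does so within neighbourhoods of the negative events, and is justified by the shrinking of these neighbourhoods as $n$ grows. Nachman and Thaler [7] estimate the ideal masses by a neural network. Shao and Xiong [12] cancel particles of opposite signs within cells chosen by discrepancy. In the other direction, Jacob and Thiery [6] show that no general algorithm turns unbiased estimators of a nonnegative number into a nonnegative and exactly unbiased one. I know of no earlier determination of the best possible rate.

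Query (1) is answered by Theorem 5.1. Under the smoothness and margin assumptions of Condition 2.1, the best rate over $\beta$-Hölder observables is $n^{-\theta}$, with $\theta$ as in the abstract, up to a power of $\log n$. The upper bound comes from a rule that keeps the locations $X_i$. The lower bound holds for all nonnegative random measures built from the sample.

Query (2) is answered exactly by Corollary 5.1. For $\beta,\gamma>0$, the condition is
$$\beta+\alpha\min(1,\gamma/2)>d/2.\tag{1.2}$$
So smoothness of $m$ can replace smoothness of the observable. It does so fully when $\gamma\ge2$, and only in part when near-complete cancellation is more frequent. If the inequality in (1.2) is reversed, no nonnegative estimator attains the rate $n^{-1/2}$ uniformly, although $\mu_n$ does. Absorption within regular bins is far from optimal: its error is at least of order $n^{-2/d}$ even for linear $m$ and $\varphi$ (Section 6). Section 7 treats discontinuous observables and kernel estimators.

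Several ingredients are borrowed.

- A bias that is a product of two approximation errors underlies twicing kernels (Newey et al. [8]). The threshold $\alpha+\beta=d/2$ is familiar for nonlinear functionals (Robins et al. [11]). Here the functional is linear, and the obstruction comes from positivity.
- The margin condition comes from classification. For $\beta=0$, the third term of $\theta$ is an exponent of Audibert and Tsybakov [3].
- The second term of $\theta$ is Bakhvalov's exponent for randomized integration (cf. Novak [9]), and Proposition 5.3 uses his random signs.
- Asking one estimator to serve each of many functionals follows Bickel and Ritov [5].
- Bases of maximal volume are the barycentric spanners of Awerbuch and Kleinberg [4].
- The choice of the largest acceptable smoothness is in the spirit of Lepski's method, and the lower bounds use Assouad's averaging (cf. Tsybakov [14]).

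The results are asymptotic. The powers of $\log n$ in the rule were chosen to keep the proofs short, and they have not been tuned for practice.

## 2. PRELIMINARIES

**DEFINITION 2.1.** For a Borel function $g$ on $[0,1)^d$, put $\|g\|_0=\sup|g|$. For $s>0$, let $s'$ be the largest integer smaller than $s$. Then $\|g\|_s$ is the maximum of the sup norms of the derivatives of order at most $s'$ and the $(s-s')$-Hölder constants of the derivatives of order $s'$.

A *cube of level $j$* is a half-open dyadic cube of side $2^{-j}$. On such a cube, $g$ differs by at most $C2^{-js}\|g\|_s$ from its Taylor polynomial of degree $s'$ at the centre. For $s=0$ this polynomial is taken to be zero.

**CONDITION 2.1.** Fix $\alpha>0$, $\gamma\ge0$ and $A\ge1$. The class $\mathcal P$ consists of the laws $P$ of $(X,W)$ for which some version of $m$ satisfies
$$m(X)\ge0\ \text{ a.s.},\qquad \|m\|_\alpha\le A,\qquad P\{m(X)\le t\}\le(At)^\gamma\quad(t>0).$$
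The last requirement is void for $\gamma=0$. It holds for every $\gamma$ if $m\ge1/A$.

**DEFINITION 2.2.** A *rule* assigns to the sample, possibly with randomization, a finite nonnegative measure $\tilde\mu$ on $[0,1)^d$. For $\beta\ge0$, its distortion, risk and bias are
$$\mathrm{DIST}(\tilde\mu)=\sup\big(E(\tilde\mu\varphi-\mu_n\varphi)^2\big)^{1/2},\qquad \mathrm{RISK}(\tilde\mu)=\sup\big(E(\tilde\mu\varphi-\mu\varphi)^2\big)^{1/2},$$
$$\mathrm{BIAS}(\tilde\mu)=\sup|E\tilde\mu\varphi-\mu\varphi|.$$
Each supremum is over $P\in\mathcal P$ and $\|\varphi\|_\beta\le1$.

Since $\mu_n\varphi$ is unbiased with variance at most $1/n$,
$$\mathrm{BIAS}\le\min(\mathrm{DIST},\mathrm{RISK}),\qquad \mathrm{RISK}\le \mathrm{DIST}+n^{-1/2}.\tag{2.1}$$

**DEFINITION 2.3.** Put $\eta=1/(2+\gamma)$ and $\theta=\min(\theta_1,\theta_2,\theta_3,\theta_4)$, where
$$\theta_1=\frac{\alpha+\beta}d,\qquad\theta_2=\frac12+\frac\beta d,\qquad\theta_3=\frac{\beta+(1+\gamma)\alpha}{d+(2+\gamma)\alpha},\qquad\theta_4=1-\eta .$$

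Fix an integer $r\ge\max(\alpha,d)$. A *polynomial* will mean one of degree less than $r$, and $D$ is the dimension of the space of polynomials. Positive constants $c,C$ depend only on $d,r,\alpha,\beta,\gamma,A$, and $n$ is large in terms of these. Write $\lambda=\log n$. The notation $U\lesssim V$ means $U\le C\lambda^CV$.

A function $g$ is identified with the vector of its values $g_i=g(X_i)$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $|\cdot|_p$ of vectors are unnormalized. An index $i$ is said to lie in a cube if $X_i$ does.

**LEMMA 2.1.** *Let $N\ge1$ be an integer. Any finite set of indices can be divided, using only their locations, into an ordered list of blocks, each with at most $DN$ elements, with the following property. If $i$ lies in a later block than the block $F$, there are numbers $b_{ii'}$ such that*
$$p(X_i)=\sum_{i'\in F}b_{ii'}\,p(X_{i'})\ \text{ for all polynomials }p,\qquad |b_{ii'}|\le1/N.\tag{2.2}$$

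*Proof.* Evaluation at $X_i$ is a nonzero vector in a space of dimension $D$. Among these vectors choose a basis of their span that has maximal volume, and call it a layer. By Cramer's rule, each of the other vectors is a combination of the layer with coefficients in $[-1,1]$. Remove the layer and repeat.

Form blocks from $N$ consecutive layers, the last block being possibly incomplete. An index later than $F$ has a representation by each of the $N$ layers of $F$. The average of these representations is (2.2). ∎

The next construction passes mass from each observation to others nearby, with no assumption on how the locations are spread.

**DEFINITION 2.4.** The *cascade* on an index set $S$, with parameter $N$, is built as follows. Let $J$ be the least integer $j\ge0$ with $2^{jd}N\ge|S|$, and put $S^j=S$ for $j\ge J$.

For $j=J,\dots,1$, divide the part of $S^j$ in each cube of level $j$ into blocks. Let $S^{j-1}$ be the union of the first blocks. Represent each other index, as in (2.2), by the block immediately preceding its own. Put $S^{-1}=\emptyset$. The indices of $S^j\setminus S^{j-1}$ are said to *leave at level $j$*.

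Let $B$ be the $S\times S$ matrix of these representations, with zero rows for the indices of $S^0$. Let $G_j$ be obtained from $\mathrm{Id}-B$ by keeping the rows that leave at level $j$ and replacing the others by zero. Thus $\mathrm{Id}-B=\sum_{j=0}^JG_j$.

**LEMMA 2.2.** *A cascade with $|S|\le n$ has the following properties.*

(a) *$|S^j|\le C2^{jd}N$ for all $j\ge0$, and $|S^j|\le C2^{(j-J)d}|S|$ for $j\le J$. Also $2^{Jd}\le\max(1,2^d|S|/N)$, so that $J\le C\lambda$.*

(b) *The vector $G_jv$ depends only on the coordinates of $v$ in $S^j$. The matrices $G_j$ and $G_j^T$ have norm at most $D+1$ for each of $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$.*

(c) *Each column $v$ of $B$ satisfies $|v|_1\le C\lambda$ and $|v|_2^2\le C\lambda/N$.*

(d) *For $j\ge1$, $G_j$ annihilates every function that is a polynomial on each cube of level $j$. For $j\ge0$ and $0\le s\le r$, $|G_jg|_\infty\le C2^{-js}\|g\|_s$.*

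*Proof.* For $j<J$, the set $S^j$ is a union of at most $2^{(j+1)d}$ blocks. Together with the definition of $J$, this gives (a).

At one level, an index is represented by at most one block and serves at most one block. So each row and each column receives at most $DN$ entries from that level, each of modulus at most $1/N$. This gives (c). It also bounds the absolute row and column sums of $G_j$ by $D+1$, which gives (b).

Part (d) follows from (2.2), part (b) and Taylor's theorem. ∎

## 3. INDUCED NONNEGATIVE MASSES

Where $m$ is of size $t$, about $t^{-2}$ signed masses must be averaged before the result is reliably positive. The observations will therefore be sorted by the size of $m$, using a small reserved subsample. Put
$$N(t)=\lceil\lambda^6t^{-2}\rceil .$$
All ties are broken in a fixed measurable way.

**DEFINITION 3.1.** The *trial* with smoothness $a>0$ consists of three steps.

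*Step 1 (sorting).* For $l=0,1,\dots$, put $t_l=2^{-l}$, and let $j_l\ge1$ be the least integer with $2^{-j_la}\le t_l/\lambda^2$. Start from $V_0=\{1,\dots,n\}$.

Divide the part of $V_l$ in each cube of level $j_l$ into blocks, with $N=N(t_l)$. Let $R_l$ be the union of the first blocks. For $i\in V_l\setminus R_l$, use (2.2) with the first block of its cube to form
$$\hat m_i=\sum_{i'} b_{ii'}W_{i'}.$$
Put $i$ into $S_l$ if $\hat m_i\ge t_l$, and into $V_{l+1}$ otherwise. An index of $S_l$ keeps this value $\hat m_i$.

Stop at the first $l$ with $N(t_l)\ge n$, for which $R_l=V_l$. There are $O(\lambda)$ stages, and $t_l\ge n^{-1/2}/2$ at each of them. Put $R=\bigcup_l R_l$.

*Step 2 (absorption).* On each $S_l$, form the cascade with parameter $N(t_l)$. Put $y_i=(BW)_i$ if $i$ leaves at a level $j\ge j_l$, and $y_i=\hat m_i$ otherwise. The new masses on $S_l$ are
$$w=y+B^T(W-y).\tag{3.1}$$
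Each observation thus keeps a fitted mass and hands its residual to its neighbours.

*Step 3 (the reserved observations).* For a cube $Q$ of level $j$ with centre $x_Q$, and a multi-index $\nu$ with $|\nu|<r$, put $p_{Q,\nu}(x)=1_Q(x)(2^j(x-x_Q))^\nu$. For a vector $v$ supported on $R$, put
$$\Delta_j(v)=\sum_{Q\text{ of level }j}\ \sum_\nu|\langle v,p_{Q,\nu}\rangle| .$$
Find the least multiple $\zeta\in[0,1]$ of $1/\lambda$ for which some $w\in[0,2]^R$ satisfies
$$\Delta_j\big((W-w)1_R\big)\le\lambda^8\,n^\zeta\,2^{jd(1-\zeta)}\quad\text{whenever }1\le2^{jd}\le n.\tag{3.2}$$
Use such a $w$ on $R$. For each $\zeta$ this is a linear feasibility problem.

**DEFINITION 3.2.** An index set $I$ is *light at $t$* if
$$\sum_{i\in I}W_i\le3t|I|+\lambda|I|^{1/2}.$$
A trial is *accepted* if

(i) Step 3 has a solution, and all the $w_i$ lie in $[0,2]$;

(ii) for every $l$, the set $R_l$ and all the cascade sets $S_l^j$ are light at $t_l$;

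(iii) for every $l$, $\hat m_i\le4t_l$ on $S_l$.

Run the trials for all multiples $a\in(0,r]$ of $1/\lambda$. The *absorption rule* is
$$\hat\mu=\frac1n\sum_i w_i\delta_{X_i},$$
where $w$ comes from the accepted trial with the largest $a$. If no trial is accepted, $w=0$.

This rule depends only on the data and on $r$. For fixed $d$ and $r$, it uses polynomially many arithmetic operations and $O(\lambda^2)$ linear programs with $O(n)$ variables.

**DEFINITION 3.3.** Put $\xi_i=W_i-m_i$ and $\tau=n^{-\eta}$. In a given trial, a vector is *predictable* in either of two cases:

- it is supported on one $R_l$, and is determined by the locations and the masses on $R_0,\dots,R_{l-1}$;
- it is supported off $R$, and is determined by the locations and the masses on $R$.

A set is predictable if its indicator is. An event holds *with overwhelming probability* (w.o.p.) if the probability of its complement is $O(n^{-p})$ for every $p$, uniformly in $P$, $\varphi$ and $a$. The event itself may depend on $P$, $\varphi$ and $a$.

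**LEMMA 3.1.** *For any list of at most $n^C$ predictable vectors $v$, w.o.p. all of them satisfy*
$$|\langle\xi,v\rangle|\le\lambda|v|_2.\tag{3.3}$$
*Also, w.o.p.,*
$$|\{i:m_i\le u\}|\le Cnu^\gamma\quad\text{for all }u\ge\tau.\tag{3.4}$$

*Proof.* Condition on the locations. Step 1 reads the masses on $R_0,R_1,\dots$ in turn, and it chooses each $R_l$ from what it has already read. Given the masses read at any stage, the unread masses are therefore independent and have their original conditional laws. By Hoeffding's inequality, (3.3) fails with probability at most $2e^{-\lambda^2/2}$ for each $v$.

For (3.4), apply Chernoff's bound at the points $u=\tau,2\tau,4\tau,\dots$ below 1, noting that $n\tau^\gamma=n^{2\eta}$. Then use monotonicity in $u$. ∎

Each proof below applies (3.3) to polynomially many vectors, and works on the event where these inequalities and (3.4) hold. Put
$$\Phi(k)=n^\eta k^{1-\eta}.$$
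Since $\gamma\eta=1-2\eta$, a weighted geometric mean gives
$$\min(nt^\gamma,\,kt^{-2})\le n^{2\eta}k^{1-2\eta}=\Phi(k)^2/k.\tag{3.5}$$

**LEMMA 3.2.** *In any trial, w.o.p., Step 3 has a solution, and this solution satisfies*
$$\Delta_j\big((W-w)1_R\big)\lesssim\Phi(2^{jd})\quad\text{for }1\le2^{jd}\le n.$$

*Proof.* The right side of (3.2) is nondecreasing in $\zeta$, and it grows by a factor of at most $e$ when $\zeta$ grows by $1/\lambda$. So it suffices to exhibit masses satisfying (3.2) with $\zeta=\eta$. These masses may depend on the true $m$.

Split each $R_l$ into the class $\{m_i\le\tau\}$ and the classes $\{t<m_i\le2t\}$, where $t=\tau,2\tau,\dots$ and $t<1$. This gives $O(\lambda^2)$ predictable classes $S$. Fix $j$, and put $k=2^{jd}$.

On a class of the first kind take $w=m$. By (3.3), the Cauchy–Schwarz inequality and (3.4), its contribution to $\Delta_j$ is at most
$$C\lambda(k|S|)^{1/2}\le C\lambda k^{1/2}n^\eta\le C\lambda\Phi(k).$$

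On a class of the second kind, form the cascade with parameter $N=N(t)$, and take $w=m+B^T\xi$. By Lemma 2.2(c) and (3.3), $|B^T\xi|_\infty\le C\lambda^{3/2}N^{-1/2}\le t$. Hence $0\le w_i\le2$.

Let $g=p_{Q,\nu}$, with $Q$ of level $j$. On $S$,
$$\langle W-w,g\rangle=\langle\xi,(\mathrm{Id}-B)g\rangle .$$
By Lemma 2.2(d), $G_{j'}g=0$ for $j'>j$. The other $G_{j'}$ read only coordinates in $S^j$. So
$$|(\mathrm{Id}-B)g|_2\le C\lambda\,|\{i\in S^j:X_i\in Q\}|^{1/2}.$$
Apply (3.3) and sum over $Q$ and $\nu$. The contribution to $\Delta_j$ is at most $C\lambda^2(k|S^j|)^{1/2}$. By (3.4) and Lemma 2.2(a), $|S^j|\le C\lambda^6\min(nt^\gamma,kt^{-2})$. By (3.5), the contribution is thus at most $C\lambda^5\Phi(k)$.

The sum over all classes is at most $C\lambda^7\Phi(k)\le\lambda^8\Phi(k)$. ∎

**PROPOSITION 3.1.** *A trial with $a\le\alpha$ is accepted w.o.p.*

*Proof.* Fix $l$, and write $t=t_l$. Consider a representation (2.2), with $N=N(t)$, inside a cube of level $j\ge j_l$. When it is applied to $m$, its error is at most $C2^{-j\alpha}\le Ct/\lambda^2$. Its coefficient vector is predictable and has Euclidean norm at most $(D/N)^{1/2}$. By (3.3),
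$$|\hat m_i-m_i|\le Ct/\lambda^2\ \text{ on }V_l\setminus R_l,\qquad |y_i-m_i|\le Ct/\lambda^2\ \text{ on }S_l.\tag{3.6}$$

It follows that $m_i\ge3t/4$ on $S_l$. It also follows that $m_i\le3t$ on $V_l$: for $l=0$ use $m_i\le1$, and otherwise use (3.6) at stage $l-1$. This proves (iii) of Definition 3.2. With (3.3), it proves (ii).

On $S_l$, equation (3.1) gives
$$w-m=(y-m)+B^T\xi+B^T(m-y).$$
By (3.6), (3.3) and Lemma 2.2(c), every coordinate of this vector is at most $Ct/\lambda$ in modulus. Hence $0\le w_i\le2$ on $S_l$. Lemma 3.2 completes (i). ∎

## 4. PERFORMANCE OF THE ABSORPTION RULE

The selected trial may have $a>\alpha$, and then (3.6) may fail. The analysis therefore rests on the acceptance conditions. Write $m(I)=\sum_{i\in I}m_i$.

**LEMMA 4.1.** *Suppose that $I$ is light at $t$, that its indicator satisfies (3.3), and that (3.4) holds. Then*
$$|I|\lesssim n\max(t,\tau)^\gamma.$$
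*If also $|I|\lesssim kt^{-2}$, where $k\ge1$, then*
$$|I|\lesssim\Phi(k)^2/k,\qquad m(I)+t|I|+|I|^{1/2}\lesssim\Phi(k).\tag{4.1}$$

*Proof.* Lightness and (3.3) give $m(I)\le3t|I|+2\lambda|I|^{1/2}$. Put $u=\max(t,\tau)$.

If $|I|\le\lambda^2u^{-2}$, then $|I|\le\lambda^2nu^\gamma$, because $nu^{2+\gamma}\ge1$. Otherwise $m(I)\le5u|I|$. Since the $m_i$ are nonnegative, at least half of those in $I$ are then at most $10u$, and (3.4) gives $|I|\le Cnu^\gamma$. This proves the first claim.

The first inequality of (4.1) follows from (3.5) if $t\ge\tau$, and from $n\tau^\gamma=n^{2\eta}$ if $t<\tau$. For the second, note that $t|I|+|I|^{1/2}\lesssim(k|I|)^{1/2}$. ∎

For a given trial, let $G_{l,j}$ denote the matrices of the cascade on $S_l$, and put
$$T(\varphi)=\sum_l\sum_{j\ge j_l}\langle\xi,G_{l,j}^TG_{l,j}\varphi\rangle.\tag{4.2}$$

**PROPOSITION 4.1.** *Let $0\le\beta\le d$, $\|\varphi\|_\beta\le1$ and $a\ge\alpha-1/\lambda$. W.o.p., if the trial with smoothness $a$ is accepted, then*
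$$|T(\varphi)|\lesssim n^{1-\theta_2}+n^{1-\theta_4},\tag{4.3}$$
$$|\langle W-w,\varphi\rangle-T(\varphi)|\lesssim n^{1-\theta_1}+n^{1-\theta_3}+n^{1-\theta_4}.\tag{4.4}$$

*Proof.* Define
$$k_*=n^{d/(d+(2+\gamma)\alpha)},\qquad t_*=k_*^{-\alpha/d}=(k_*/n)^\eta,\qquad \rho=n^{1-\theta_3}+n^{1-\theta_4}.$$
Then $t_*\ge\tau$ and $nt_*^{2+\gamma}=k_*$. The power function $k^{-\beta/d}\Phi(k)$ equals $n^{1-\theta_4}$ at $k=1$ and $n^{1-\theta_3}$ at $k=k_*$. Hence
$$k^{-\beta/d}\Phi(k)\lesssim\rho\quad\text{for }1\le k\lesssim k_*.\tag{4.5}$$
Since $1/a\le1/\alpha+C/\lambda$ and $t_l\ge n^{-1/2}/2$, the definition of $j_l$ gives
$$2^{j_ld}\lesssim t_l^{-d/\alpha}.\tag{4.6}$$

By (3.1), the contribution of $S_l$ to $\langle W-w,\varphi\rangle$ is
$$\langle W-y,(\mathrm{Id}-B)\varphi\rangle=\sum_j\langle W-y,G_{l,j}\varphi\rangle .$$
There are $O(\lambda^2)$ pairs $(l,j)$, so it suffices to bound each term. Write $t=t_l$, $k=2^{jd}$, $G=G_{l,j}$ and $I=S_l^j$. By Lemma 2.2, we have $k\le n$, $|I|\lesssim kt^{-2}$ and $|G\varphi|_\infty\le Ck^{-\beta/d}$. The vector $G\varphi$ is supported on $I$. Since $I$ is light at $t$, (4.1) applies.

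*Fine levels, $j\ge j_l$.* On the indices leaving at level $j$ we have $W-y=GW$. So the term equals
$$\langle\xi,G^TG\varphi\rangle+\langle Gm,G\varphi\rangle .$$
By (3.3) and (4.1), the first summand has modulus
$$\lesssim k^{-\beta/d}|I|^{1/2}\lesssim n^\eta k^{1/2-\eta-\beta/d}.$$
The last expression equals $n^{1-\theta_4}$ at $k=1$ and $n^{1-\theta_2}$ at $k=n$. This proves (4.3).

For the second summand, Lemma 2.2(b) and (d) give
$$|Gm|_1\le C\min\{m(I),\ |I|k^{-\alpha/d}\}.$$
If $k\le k_*$, the first alternative and (4.5) give $|\langle Gm,G\varphi\rangle|\lesssim\rho$. If $k_*<k\le n$, the second gives
$$|\langle Gm,G\varphi\rangle|\lesssim k^{-(\alpha+\beta)/d}\,\Phi(k)^2/k .$$
This power of $k$ equals $n^{1-\theta_3}$ at $k=k_*$ and $n^{1-\theta_1}$ at $k=n$.

*Coarse levels, $j<j_l$.* Here $W-y=\xi+m-\hat m$, with $t\le\hat m_i\le4t$. So the term has modulus at most
$$Ck^{-\beta/d}\big(\lambda|I|^{1/2}+m(I)+4t|I|\big)\lesssim k^{-\beta/d}\Phi(k).$$
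By (4.5), this is $\lesssim\rho$ provided that $k\lesssim k_*$. If $t\ge t_*$, that follows from (4.6). If $t<t_*$, Lemma 4.1 gives $|S_l|\lesssim nt_*^\gamma$, and Lemma 2.2(a) gives $k\le\max(1,2^d|S_l|t^2)\lesssim k_*$.

*Reserved observations.* First, $|R_l|\lesssim k_*t_l^{-2}$ for every $l$. If $t_l\ge t_*$, this follows from $|R_l|\le DN(t_l)2^{j_ld}$ and (4.6). If $t_l<t_*$, it follows from $|R_l|\lesssim nt_*^\gamma=k_*t_*^{-2}$. So (4.1) gives
$$m(R)+\sum_l|R_l|^{1/2}\lesssim\Phi(k_*).\tag{4.7}$$
By (3.3), (4.7) and Lemma 3.2 with $j=0$, also
$$\sum_{i\in R}w_i\le\sum_{i\in R}W_i+\Delta_0\big((W-w)1_R\big)\lesssim\Phi(k_*).\tag{4.8}$$

Let $\varphi_j$ be the piecewise Taylor polynomial of $\varphi$ on the cubes of level $j$, and put $\varphi_{-1}=0$. Then $\|\varphi_j-\varphi_{j-1}\|_0\le C2^{-j\beta}$. By equivalence of norms on the space of polynomials, the coefficients of $\varphi_j-\varphi_{j-1}$ in the functions $p_{Q,\nu}$ of level $j$ are at most $C2^{-j\beta}$ in modulus.

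Let $j_*$ be the largest $j$ with $2^{jd}\le k_*$. Lemma 3.2 and (4.5) give
$$|\langle(W-w)1_R,\varphi_{j_*}\rangle|\lesssim\sum_{j\le j_*}2^{-j\beta}\Phi(2^{jd})\lesssim\rho .$$
The remainder $\psi=\varphi-\varphi_{j_*}$ is nonrandom, and $\|\psi\|_0\le Ck_*^{-\beta/d}$. Write $W-w=\xi+m-w$. Apply (3.3) on each $R_l$, and use (4.7), (4.8) and the nonnegativity of $m$ and $w$. This gives
$$|\langle(W-w)1_R,\psi\rangle|\lesssim k_*^{-\beta/d}\Phi(k_*)\le\rho .$$
Adding the three kinds of contribution proves (4.4). ∎

**THEOREM 4.1.** *Fix an integer $r\ge d$. For all $0<\alpha\le r$, $\beta\ge0$, $\gamma\ge0$ and $A\ge1$, and for large $n$, the absorption rule satisfies*
$$\mathrm{DIST}(\hat\mu)\le Cn^{-\theta}(\log n)^C.$$

*Proof.* For $\beta\ge d$ we have $\theta=\theta_4$ and $\|\varphi\|_d\le C\|\varphi\|_\beta$. So we may assume that $\beta\le d$.

By Proposition 3.1, w.o.p. the largest grid value not exceeding $\alpha$ is accepted. The selected value is then at least $\alpha-1/\lambda$. There are $O(\lambda)$ grid values, so w.o.p. Proposition 4.1 holds for all those in this range simultaneously. Thus $|\hat\mu\varphi-\mu_n\varphi|\lesssim n^{-\theta}$ w.o.p. On the exceptional event this difference is at most 3. ∎

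## 5. LIMITS ON ARBITRARY RULES

In this section $\tilde\mu$ is any rule, and $A\ge A_0$, where $A_0\ge5$ depends only on $\alpha$ and $d$. We may assume that $\tilde\mu$ has finite expected mass under each $P\in\mathcal P$, since otherwise its bias is infinite.

Fix a smooth function $\psi_0$, with $0\le\psi_0\le1$, that is supported in $\{x_1>1/2\}$ and equals 1 on a cube $Q_0$. Given $k\ge1$, place $k$ translates $\psi_1,\dots,\psi_k$ of a rescaled smooth bump in $\{x_1<1/2\}$, with disjoint supports. Arrange that $0\le\psi_s\le1$, and that $\psi_s=1$ on a cube $Q_s$ of side $ck^{-1/d}$. For $\sigma=\alpha,\beta$,
$$\Big\|\sum_{s=1}^kc_s\psi_s\Big\|_\sigma\le Ck^{\sigma/d}\max_s|c_s|.\tag{5.1}$$
In all the laws below, $X$ is uniform on a cube $Q_s$, given that cube and $W$. Put
$$Y_s=\tilde\mu\psi_s\ge0,\qquad e_s(P)=|EY_s-\mu\psi_s|.$$
For $P\in\mathcal P$, take $c_s$ in (5.1) to be the sign of $EY_s-\mu\psi_s$. This shows that
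$$\mathrm{BIAS}(\tilde\mu)\ge ck^{-\beta/d}\sum_{s=1}^ke_s(P).\tag{5.2}$$

The first bound is a quantitative form of the obstruction in [6]. A rare negative observation can lower the mean of a nonnegative statistic only in proportion to the chance that it is seen.

**PROPOSITION 5.1.** $\mathrm{BIAS}(\tilde\mu)\ge cn^{-\theta_1}$.

*Proof.* Take $k=n$ and $\varepsilon=cn^{-\alpha/d}\le1$. For $\omega\in\{0,1\}^n$, put $Z_\omega=4n+\varepsilon\sum_s\omega_s$, and define
$$P_\omega\{X\in Q_s,\,W=1\}=\frac3{Z_\omega},\qquad P_\omega\{X\in Q_s,\,W=-1\}=\frac{1+\varepsilon\omega_s}{Z_\omega}.$$
On $Q_s$ the mean mass is $M_s=(2-\varepsilon\omega_s)/(4+\varepsilon\omega_s)\ge1/5$. By (5.1), the version $m=\frac12+\sum_s(M_s-\frac12)\psi_s$ has $\|m\|_\alpha\le1$ if $c$ is small. So $P_\omega\in\mathcal P$.

Let $\omega_s=0$, and let $\omega'$ differ from $\omega$ only at $s$. As measures,
$$P_{\omega'}\ge(Z_\omega/Z_{\omega'})P_\omega\ge\big(1-\varepsilon/(4n)\big)P_\omega .$$
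Taking $n$-fold products and using $Y_s\ge0$ gives $E_{\omega'}Y_s\ge(1-\varepsilon/4)E_\omega Y_s$. The corresponding values of $\mu\psi_s$ are $(2-\varepsilon)/Z_{\omega'}$ and $2/Z_\omega$. Therefore
$$e_s(P_\omega)+e_s(P_{\omega'})\ge\frac{2(1-\varepsilon/4)}{Z_\omega}-\frac{2-\varepsilon}{Z_{\omega'}}\ge\frac{\varepsilon}{10n}.$$
Average over $\omega$ and sum over $s$. Some $\omega$ has $\sum_se_s(P_\omega)\ge\varepsilon/20$. Now use (5.2). ∎

The second obstruction arises where $m$ is small. Along an exponential family, the mean of a nonnegative statistic is nearly log-convex, whereas its target is nearly linear.

**PROPOSITION 5.2.** $\mathrm{BIAS}(\tilde\mu)\ge c\max(n^{-\theta_3},n^{-\theta_4})$.

*Proof.* Let $k$ be either 1 or $\lfloor k_*\rfloor$, with $k_*$ as in Section 4. Put $t=c_0(k/n)^\eta$ and $\pi=t^\gamma/2$, where $c_0$ is a small constant. Then
$$t\to0,\qquad t\le c_0k^{-\alpha/d},\qquad n\pi t^2/k\le c_0^2.$$

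For $v\in\{t,5t,9t\}^k$, give the event $\{X\in Q_s,\,W=\pm1\}$ the weight $\pi e^{\pm v_s}/(2k)$, and give $\{X\in Q_0,\,W=1/2\}$ the weight 1. Let $P_v$ be this measure divided by its total weight
$$Z_v=1+(\pi/k)\sum_s\cosh v_s\le2 .$$

A version of the mean mass is $m=\psi_0/2+\sum_s\psi_s\tanh v_s$. By (5.1), $\|m\|_\alpha\le A_0$ for a suitable $A_0$. The probability $P_v\{m(X)\le u\}$ is zero for $u<t/2$. For $t/2\le u<1/2$ it is at most $t^\gamma\le(2u)^\gamma$. For $u\ge1/2$ we have $(Au)^\gamma\ge1$. So $P_v\in\mathcal P$.

Fix all coordinates of $v$ except $v_s$. Let the subscripts $1,5,9$ refer to $v_s=t,5t,9t$. The unnormalized weights in case 5 are the geometric means of those in cases 1 and 9. Since $Y_s\ge0$, the Cauchy–Schwarz inequality gives
$$Z_5^n\,E_5Y_s\le\big(Z_1^n\,E_1Y_s\cdot Z_9^n\,E_9Y_s\big)^{1/2}.$$
Moreover $(Z_1Z_9)^{1/2}\le(Z_1+Z_9)/2\le Z_5(1+C\pi t^2/k)$. For small $c_0$ it follows that
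$$E_5Y_s\le1.1\,(E_1Y_s\cdot E_9Y_s)^{1/2}\le1.1\big(\tfrac32E_1Y_s+\tfrac16E_9Y_s\big).\tag{5.3}$$

The target is $\mu\psi_s=\pi\sinh(v_s)/(kZ_v)$. With $\kappa=\pi t/(kZ_5)$, its three values are $\kappa$, $5\kappa$ and $9\kappa$, up to factors $1+o(1)$ that are uniform in $v$. Substituting $\kappa$, $5\kappa$ and $9\kappa$ for the means in (5.3) would give $5\kappa\le3.3\kappa$. So, for large $n$, the three errors $e_s$ add up to at least $\kappa/2\ge\pi t/(4k)$.

Average over $v$ and sum over $s$. Some $v$ has $\sum_se_s(P_v)\ge\pi t/12$. By (5.2),
$$\mathrm{BIAS}(\tilde\mu)\ge ck^{-\beta/d}t^{1+\gamma}.$$
This is of order $n^{-\theta_4}$ for $k=1$, and of order $n^{-\theta_3}$ for $k=\lfloor k_*\rfloor$. ∎

**PROPOSITION 5.3.** $\mathrm{DIST}(\tilde\mu)\ge cn^{-\theta_2}$.

*Proof.* Use the law of Proposition 5.1 with $\omega=0$. Put $\varphi=cn^{-\beta/d}\sum_s\epsilon_s\psi_s$, with independent uniform signs $\epsilon_s$. For small $c$, (5.1) gives $\|\varphi\|_\beta\le1$. The average over the signs of $(\tilde\mu\varphi-\mu_n\varphi)^2$ is
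$$c^2n^{-2\beta/d}\sum_s(Y_s-\mu_n\psi_s)^2.$$
With probability $\frac14(1-1/n)^{n-1}\ge1/(4e)$, the cube $Q_s$ contains exactly one observation and that observation is negative. The $s$-th summand is then at least $n^{-2}$. So, for some choice of the signs, $E(\tilde\mu\varphi-\mu_n\varphi)^2\ge cn^{-1-2\beta/d}$. ∎

If the signs are instead chosen after the sample is seen, the same example gives $E\sup_\varphi|\tilde\mu\varphi-\mu_n\varphi|\ge cn^{-\beta/d}$. The benefit from the smoothness of $m$ therefore cannot be obtained from a discrepancy bound that holds for all observables at once.

**THEOREM 5.1.** *Let $\alpha>0$, $\beta\ge0$, $\gamma\ge0$ and $A\ge A_0(\alpha,d)$. For large $n$,*
$$cn^{-\theta}\le\inf_{\tilde\mu}\mathrm{DIST}(\tilde\mu)\le Cn^{-\theta}(\log n)^C,$$
$$c\,(n^{-1/2}+n^{-\theta})\le\inf_{\tilde\mu}\mathrm{RISK}(\tilde\mu)\le n^{-1/2}+Cn^{-\theta}(\log n)^C.$$
*The infima are over all rules. The absorption rule with $r\ge\max(\alpha,d)$ attains both upper bounds.*

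*Proof.* Combine (2.1), Theorem 4.1 and Propositions 5.1–5.3. For the risk, note that $\theta_2\ge1/2$, so that only the lower bound $cn^{-1/2}$ remains. This is the usual two-point bound for a Bernoulli mean: take $\varphi=1$ and $W=\pm1$, with $m$ constant and equal to $1/2$ or to $1/2+n^{-1/2}$. ∎

**COROLLARY 5.1.** *Under the assumptions of Theorem 5.1, there are rules with $\mathrm{DIST}=o(n^{-1/2})$ if and only if $\beta>0$, $\gamma>0$ and (1.2) holds. If $\beta+\alpha\min(1,\gamma/2)<d/2$, then $n^{1/2}\,\mathrm{RISK}\to\infty$ for every sequence of rules.*

*Proof.* The differences $\theta_i-1/2$, for $i=1,2,3,4$, have the signs of $\alpha+\beta-d/2$, $\ \beta$, $\ \beta+\alpha\gamma/2-d/2$ and $\gamma$, respectively. ∎

## 6. COMPARISON WITH BINNED AND IDEAL MASSES

Divide the unit cube into cubic bins of side $h$, where $1/h$ is an integer. Let $\bar W_i$ be the average mass in the bin that contains $X_i$. The *binned rule* uses the masses $w_i=\max(\bar W_i,0)$. For $W=\pm1$, this is the bin rescaling of [1], with negative bins set to zero.

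**PROPOSITION 6.1.** *Let $X$ be uniform, $W=\pm1$ and $m(x)=(1+x_1)/4$. For every nonrandom $h$, the binned rule has absolute bias at least $cn^{-2/d}$ for one of the observables $1$ and $x_1$. For both observables, the absorption rule has root mean square distortion $O(n^{-1+\varepsilon})$, for every $\varepsilon>0$.*

*Proof.* Let $\delta\ge0$ be the bias for $\varphi=1$, which is due entirely to the truncation. If $nh^d<2$, an observation is negative and alone in its bin with probability at least $c$. Hence $\delta\ge c$.

Suppose that $nh^d\ge2$. For a bin containing $N\ge1$ observations, the conditional expectation of $\sum_i(\bar W_i-W_i)X_{i1}$ over that bin is $-(N-1)h^2/48$. The numbers $N-1$ add up to at least $n-h^{-d}\ge n/2$. So the bias for $\varphi=x_1$ is at most $\delta-h^2/96$. One of the two biases therefore has modulus at least $h^2/192\ge cn^{-2/d}$.

For the last claim, apply Theorem 4.1 with $\alpha=\beta=d$, $A=4$ and $\gamma$ large. ∎

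The ideal masses $m(X_i)$ are the analogue of the masses in [13]. They lower the variance of each summand in (1.1) by $E\{\operatorname{Var}(W\mid X)\varphi^2(X)\}$. A standard efficiency argument shows that data-based masses cannot keep this gain.

**PROPOSITION 6.2.** *Suppose that, under $P$, we have $W=\pm1$, $\|m\|_\alpha<A$ and $\inf m>1/A$. Let $\|\varphi\|_\alpha<\infty$ and $\sigma^2=\operatorname{Var}(W\varphi(X))>0$. For every sequence of rules and every total variation neighbourhood $\mathcal U$ of $P$ in $\mathcal P$,*
$$\liminf_n\ \sup_{\mathcal U}\ nE(\tilde\mu\varphi-\mu\varphi)^2\ge\sigma^2 .$$

*Proof.* Put $dP_s=\{1+s(W\varphi(X)-\mu\varphi)\}\,dP$. The mean mass under $P_s$ is
$$\frac{m+s(\varphi-m\,\mu\varphi)}{1+s(m\varphi-\mu\varphi)},$$
which tends to $m$ in the norm $\|\cdot\|_\alpha$. So $P_s\in\mathcal U$ for small $|s|$. The target under $P_s$ is $\mu\varphi+s\sigma^2$, and the Fisher information at $s=0$ is $\sigma^2$. The local asymptotic minimax theorem ([15], Theorem 8.11) bounds the limit from below by the squared derivative of the target divided by the information. This ratio is $\sigma^2$. ∎

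## 7. AN EXTENSION TO BOUNDED OBSERVABLES AND KERNEL ESTIMATORS

In this section $P\in\mathcal P$ is fixed, $r\ge\max(\alpha,d)$, and
$$\alpha\min(1,\gamma/2)>d/2.\tag{7.1}$$
Then $\theta_1$, $\theta_3$ and $\theta_4$ all exceed $1/2$ when $\beta=0$. The first result covers the indicator of any Borel set.

**PROPOSITION 7.1.** *Assume (7.1). Let $w$ come from the single trial with $a=\alpha$, and put $w=0$ if that trial is not accepted. For every bounded Borel function $\varphi$,*
$$n^{-1/2}\sum_i(w_i-W_i)\varphi(X_i)\to0\quad\text{in probability}.$$

*Proof.* By Proposition 3.1, and by (4.4) with $\beta=0$, it suffices to show that $n^{-1/2}T(\varphi)\to0$ in probability. For Lipschitz $\varphi$ this follows from (4.3).

Let $\psi$ be bounded, and consider the cascade on $S_l$. By Lemma 2.2(a), (b) and Hölder's inequality,
$$|G_{l,j}^TG_{l,j}\psi|_2\le C|S_l^j|^{1/4}|\psi1_{S_l}|_4\le C2^{(j-J)d/4}|S_l|^{1/4}|\psi1_{S_l}|_4 .$$
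These bounds form a geometric series in $j\le J$, and the sets $S_l$ are disjoint. Conditioning on the locations and on the masses on $R$ therefore gives
$$ET(\psi)^2\le C\,E\sum_l|S_l|^{1/2}|\psi1_{S_l}|_4^2\le Cn\big(E\psi^4(X)\big)^{1/2}.$$
The map $T$ is linear, and Lipschitz functions are dense in the $L^4$ space of the law of $X$. The claim follows. ∎

Finally, suppose that $\mu$ has a density $f\in L^2(R^d)$. Put $K_h=h^{-d}K(\cdot/h)$. The signed form of Parzen's estimator [10], and its variable mass counterpart, are
$$f_n(x)=\frac1n\sum_iW_iK_h(x-X_i),\qquad \hat f_n(x)=\frac1n\sum_iw_iK_h(x-X_i),$$
where $w$ comes from the absorption rule. These masses depend on neither $K$ nor $h$, and $\hat f_n\ge0$ whenever $K\ge0$. Let MISE denote the mean integrated squared error as an estimator of $f$.

**PROPOSITION 7.2.** *Assume (7.1). Let $K$ be integrable, with integral 1, and suppose that its Fourier transform satisfies $\int(1+|z|)^{2\beta}|\hat K(z)|^2dz<\infty$ for some $\beta>0$. Rectangular kernels qualify. If $h\to0$ and $nh^d\ge n^\varepsilon$ for some $\varepsilon>0$, then*
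$$\mathrm{MISE}(\hat f_n)/\mathrm{MISE}(f_n)\to1 .$$

*Proof.* Decrease $\beta$ until $\theta=1/2+\beta/d$, which is possible by (7.1). The real and imaginary parts of $e^{iz\cdot x}$ have $\beta$-Hölder norm at most $C(1+|z|)^\beta$. Plancherel's identity and Theorem 4.1 give, with constants that now depend on $K$,
$$E\int(\hat f_n-f_n)^2\lesssim n^{-1-2\beta/d}\int|\hat K(hz)|^2(1+|z|)^{2\beta}dz\lesssim\frac{(nh^d)^{-2\beta/d}}{nh^d}.$$
So the left side is $o(1/(nh^d))$.

The integrated variance of $f_n$ is $E\{W^2\}\int K^2/(nh^d)-O(1/n)$, and $E\{W^2\}>0$ because $\gamma>0$. Thus $E\int(\hat f_n-f_n)^2=o(\mathrm{MISE}(f_n))$. The triangle inequality completes the proof. ∎
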